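\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A short proof of the risk bound for sequential\\ conditional quantile estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Labopin-Richard, Gamboa, Garivier and Stenger bounded the mean squared error of a Robbins--Monro quantile estimator localized by nearest neighbors. We give a short proof of their inequality, with no truncation, no deviation inequality and no computation with Beta distributions. We iterate the error recursion before taking expectations, and observe that the resulting weights are symmetric and monotone in the past distances. The argument yields a sharper bound, which has no auxiliary parameter and holds from the first iteration.

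\medskip\noindent
\textbf{Keywords:} stochastic code, conditional quantile, stochastic approximation, nearest neighbors, sequential ranks.
\end{abstract}

\section{Introduction}

A stochastic code is a simulator whose output $Y=g(X,\varepsilon)\in\R$ depends on a random input $X\in\R^d$ and on an unobserved seed $\varepsilon$, independent of $X$. Successive runs produce independent copies $(X_j,Y_j)_{j\ge1}$ of $(X,Y)$. Given a level $\alpha\in[1/2,1)$ and a point $x$ in the support of $X$, one wishes to estimate the conditional quantile
\[
\theta^*:=\inf\{t:F(t)\ge\alpha\},\qquad\text{where } F(t):=\P\big(g(x,\varepsilon)\le t\big).
\]

\subsection*{The algorithm}

Labopin-Richard, Gamboa, Garivier and Stenger~\cite{LGGS} combine the recursion of Robbins and Monro~\cite{RM} with nearest neighbor localization~\cite{Stone}. Let $\gamma_j=j^{-\gamma}$ and $k_j=\lfloor j^\beta\rfloor$, with $\gamma>0$ and $0<\beta<1$, and put $D_j=\|X_j-x\|$. From a deterministic value $\theta_0$, their estimator evolves by
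\begin{equation}\label{algo}
\theta_j=\theta_{j-1}-\gamma_jI_j\big(\ind_{Y_j\le\theta_{j-1}}-\alpha\big),
\qquad I_j:=\ind_{D_j\le R_j}.
\end{equation}
Here $R_j$ is the $k_j$-th smallest of $D_1,\dots,D_{j-1}$ for $j\ge2$, and $R_1=\infty$.

Without localization, non-asymptotic results are available for stochastic gradient methods~\cite{MB} and for recursive quantiles~\cite{CKW,CG}. Localization by a kernel with deterministic bandwidths is treated in~\cite{CCZ}, for the conditional geometric median. Algorithm~\eqref{algo} has an additional difficulty: the conditional probability of an update is random, and may be correlated with the current error. The main result of~\cite{LGGS}, its Theorem~2, bounds the mean squared error by discarding the event on which this probability is below $n^{-\zeta}$. This requires deviation estimates, an extra parameter $\zeta$, and a rank $N_0$ before which nothing is asserted. The conclusion of~\cite{LGGS} asks for a better argument that covers smaller $n$. We know of no later proof.

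Our proof does not use this conditional probability. From~\cite{LGGS} we keep the drift inequality~\eqref{drift} below and the expansion of the squared error, which follows~\cite{MB}. We add two classical tools: the symmetry behind R\'enyi's theorem on the independence of sequential ranks~\cite{Renyi}, and Harris's correlation inequality~\cite{EPW,Harris}. All of these are proved here.

Section~\ref{sec:main} states the bound and deduces the theorem of~\cite{LGGS} from it. Section~\ref{sec:ex} examines three conditions that are implicit in~\cite{LGGS}. The complete proof is in Appendix~\ref{sec:proofs}, and the constants are listed in Appendix~\ref{sec:const}.

\section{Main results}\label{sec:main}

\subsection{Notation}

The point $x$ and the level $\alpha$ are fixed, and omitted from the notation. We write
\[
\Delta_j:=\theta_j-\theta^*,\qquad a_n:=\E\Delta_n^2,\qquad p_j:=k_j/j,\qquad
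\mu(r):=\P(\|X-x\|\le r).
\]
The upper end of the support of $\|X-x\|$ is denoted by $U_D$.

\subsection{Bound on the mean squared error}

We state the four assumptions of~\cite{LGGS} in the form in which they are used there.

\medskip\noindent
\textbf{Assumption A1} There is a constant $M$ such that, for every $t\in\R$ and every ball $B$ with center $x$ and radius $r>0$,
\[
\big|\P(Y\le t\mid X\in B)-F(t)\big|\le Mr.
\]

\noindent
\textbf{Assumption A2} The input $X$ has a density and a bounded support, and there is a constant $C_0>0$ such that $\mu(r)\ge C_0r^d$ for $0\le r\le U_D$.

\medskip\noindent
\textbf{Assumption A3} The code has values in $[L_Y,U_Y]$, and the algorithm starts in the interval $J:=[L_Y-(1-\alpha),\,U_Y+\alpha]$.

\medskip\noindent
\textbf{Assumption A4} The support of $g(x,\varepsilon)$ is an interval, on which this variable has a density at least $C_g>0$.

\medskip
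Three points are used in~\cite{LGGS} without being listed among its hypotheses. The bound on $\mu$ appears in the proofs of its Lemmas~6 and~7, where it is inferred from a lower bound on the density of $X$. The condition $\theta_0\in J$ is needed in its Lemma~9, and the absence of gaps in the support in its Lemma~1. Section~\ref{sec:ex} shows that the theorem becomes false if any of the three is dropped.

We set
\[
\sqrt{C_1}:=U_Y-L_Y+\alpha,\qquad
C_2:=\min\Big(C_g,\frac{1-\alpha}{\sqrt{C_1}}\Big),\qquad
C_3:=\Big(\frac2{C_0}\Big)^{1/d}.
\]

\begin{lemma}\label{lem:drift}
Under \textbf{A3} and \textbf{A4}, for all $j\ge0$,
\begin{equation}\label{drift}
\Delta_j^2\le C_1\qquad\text{and}\qquad \Delta_j\big(F(\theta_j)-\alpha\big)\ge C_2\Delta_j^2 .
\end{equation}
\end{lemma}

\begin{proof}
An upward move starts below $U_Y$ and has length at most $\alpha$. A downward move starts at or above $L_Y$ and has length at most $1-\alpha$. So $\theta_j$ stays in $J$. As $\theta^*\in[L_Y,U_Y]$ and $\alpha\ge1/2$, the first bound follows.

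Since $F(\theta^*)=\alpha$, the product in the second bound is nonnegative. If $\theta_j$ is in the support of $g(x,\varepsilon)$, then $|F(\theta_j)-\alpha|\ge C_g|\Delta_j|$. Otherwise $F(\theta_j)\in\{0,1\}$, and $|F(\theta_j)-\alpha|\ge1-\alpha\ge C_2|\Delta_j|$.
\end{proof}

\begin{theorem}\label{thm}
Assume \textbf{A1}--\textbf{A4}, and let $\gamma>0$ and $0<\beta<1$. For all integers $1\le m\le n$,
\begin{equation}\label{main}
a_n\le C_1e^{-2C_2(\tau_n-\tau_m)}+\sum_{j=m+1}^n e^{-2C_2(\tau_n-\tau_j)}\,\delta_j,
\end{equation}
where
\[
\tau_j:=\sum_{i=1}^j\gamma_ip_i,\qquad
\delta_j:=2\sqrt{C_1}\,MC_3\,\gamma_j\,p_j^{1+1/d}+\gamma_j^2p_j .
\]
\end{theorem}

\noindent
\textbf{Idea of the proof.} Along each trajectory, the error made at time $j$ is damped at time $n$ by the weight $W_j=\prod_{j<i\le n}(1-2C_2\gamma_iI_i)$. This weight does not depend on the order of the first $j$ inputs, so its mean can be computed exactly. It is also nonincreasing in $D_j$. As a function of $X_j$, the product $W_jI_j$ is therefore a mixture of indicators of balls, and \textbf{A1} bounds the bias on each ball. The details are in Appendix~\ref{sec:thm}.

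\medskip
The main theorem of~\cite{LGGS} follows at once. When $N_0$ is used as an index below, it may be rounded either up or down.

\begin{corollary}[Theorem 2 of~\cite{LGGS}]\label{cor:orig}
Assume \textbf{A1}--\textbf{A4}. Let $0<\gamma\le\beta<1$ and $1-\beta<\zeta<1$. For every $n>N_0:=2^{1/(\zeta-(1-\beta))}$,
\begin{equation}\label{orig}
a_n\le C_1e^{-2C_2(\kappa_n-\kappa_{N_0})}+\sum_{j=N_0+1}^n e^{-2C_2(\kappa_n-\kappa_j)}\,d_j+C_1e^{-3n^{1-\zeta}/8},
\end{equation}
where $\kappa_j:=\sum_{i=1}^ji^{-\zeta-\gamma}$ and
\[
d_j:=C_1e^{-3j^{1-\zeta}/8}+2\sqrt{C_1}\,MC_3\,\gamma_j\Big(\frac{k_j}j\Big)^{1+1/d}+\gamma_j^2\,\frac{k_j}j .
\]
\end{corollary}

\begin{proof}
Apply~\eqref{main} with $m$ equal to the rounded value of $N_0$. Every integer $i>m$ exceeds $N_0$, so $p_i\ge i^{\beta-1}/2\ge i^{-\zeta}$. Hence $\tau_n-\tau_j\ge\kappa_n-\kappa_j$ for $m\le j\le n$. Moreover $\delta_j\le d_j$.
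\end{proof}

\noindent
\textbf{Comments on the constants.} The constants $C_1$ and $C_2$ are those of~\cite{LGGS}. Our $C_3$ is smaller than the value $(4/C_0)^{1/d}(1+8/(3d))$ found in the proof of its Lemma~7. The argument above also shows that the last term of~\eqref{orig} and the first term of $d_j$ can be deleted.

\medskip\noindent
\textbf{Comparison with the original proof.} The proof in~\cite{LGGS} identifies the Beta law of the update probability (Lemma~2 there), and bounds its lower tail through the incomplete Beta function and Bernstein's inequality (Lemmas~3 and~5). It estimates the bias from the density of an order statistic and a tail integral (Lemma~7). It obtains the boundedness of the iterates from the almost sure divergence of a random series (Lemmas~4 and~9). Finally, it solves a recursion for a truncated risk and compares that risk with $a_n$. None of these steps is needed here.

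\medskip
The free choice of $m$ also shortens the passage to rates of convergence.

\begin{corollary}\label{cor:rate}
Under \textbf{A1}--\textbf{A4}, if $0<\gamma<\beta<1$, then $a_n=O\big(n^{-\gamma}+n^{-(1-\beta)/d}\big)$.
\end{corollary}

For the tuning recommended in~\cite{LGGS}, namely $\gamma=1/(1+d)$ and $\beta=\gamma+\eta$ with $\eta>0$ small, this gives $a_n=O(n^{-1/(1+d)+\eta/d})$.

\section{Examples}\label{sec:ex}

This section concerns only the formulation of the assumptions, and is not used in the proofs. In the three counterexamples we take $d=2$ and $(\gamma,\beta,\zeta)=(1/4,1/2,5/8)$. Then $d_j=O(1/j)$ and $\kappa_n-\kappa_j\ge(n-j)n^{-7/8}$. Splitting the sum at $n/2$ shows that the right side of~\eqref{orig} is $O(n^{-1/8})$, whatever the value of $C_3$.

\subsection{The support of the input}

Suppose, as in~\cite{LGGS}, that the density of $X$ is at least $C_{input}>0$ on its compact support $K$. If $K$ is convex with diameter $\rho$, then for $r\le\rho$ the set $x+(r/\rho)(K-x)$ lies in $K$ and within distance $r$ of $x$. So \textbf{A2} holds at every $x\in K$ with $C_0=C_{input}\operatorname{vol}(K)/\rho^d$, and $C_3$ depends only on $d$ and the law of $X$. For general $K$, Lebesgue's differentiation theorem gives \textbf{A2} at almost every $x\in K$, with a constant that may depend on $x$.

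At a cusp, however, \eqref{orig} can fail. Let $X$ be uniform on $\{(u,v):0\le u\le1,\ 0\le v\le u^{19}\}$, let $\varepsilon$ be uniform on $[0,1]$, and take $x=0$ and $\theta_0=0$. The codes
\[
g_h\big((u,v),\varepsilon\big)=\max(u,h)+\varepsilon,\qquad 0\le h\le1,
\]
satisfy \textbf{A1}, \textbf{A3} and \textbf{A4} with $M=C_g=1$ and $[L_Y,U_Y]=[0,2]$. For $h=(2n)^{-1/20}$, the first $n$ outputs of $g_0$ and $g_h$ coincide with probability at least $1-nh^{20}=1/2$. Their quantiles at $x$ differ by $h$. So one of the two codes has $a_n\ge h^2/8=(2n)^{-1/10}/8$, which contradicts~\eqref{orig} for large $n$.

\subsection{The support of the output and the starting point}

Let $Y$ be independent of $X$ and uniform on $[-2,-1]\cup[1,2]$, and take $\alpha=1/2$ and $\theta_0=0$. The density of $Y$ is bounded below on its support. By symmetry $\E\theta_n=0$, whereas $\theta^*=-1$. Thus $a_n\ge1$ for all $n$, and gaps in the support must be excluded.

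Finally, $|\theta_n-\theta_0|\le n$. For fixed $n$, the risk thus tends to infinity with $\theta_0$, while the right side of~\eqref{orig} does not involve $\theta_0$. The starting point must therefore be restricted.

\section{Conclusion and perspectives}

Symmetry and monotonicity suffice to handle the dependence between the nearest neighbor rule and the current estimate. They give the inequality of~\cite{LGGS} for every $n$, with the exact update probability $k_n/n$ in place of $n^{-\zeta}$. This confirms the suggestion in~\cite{LGGS} that $\zeta$ and $N_0$ come from the method of proof.

The two properties of the weights concern only the inputs, so they may be useful for other recursions localized in the same way. We do not claim that the rate in Corollary~\ref{cor:rate} is optimal.

\appendix

\section{Technical lemma and proofs}\label{sec:proofs}

\subsection{Harris's inequality}

\begin{lemma}[\cite{EPW,Harris}]\label{lem:harris}
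Let $Z$ be a random vector with independent real coordinates. Let $f$ and $h$ be bounded measurable functions, with $f$ nonincreasing and $h$ nondecreasing in each coordinate. Then $\E[f(Z)h(Z)]\le\E f(Z)\,\E h(Z)$.
\end{lemma}

\begin{proof}
For one coordinate, expand $\E[(f(Z)-f(Z'))(h(Z)-h(Z'))]\le0$, where $Z'$ is an independent copy of $Z$. In general, apply this to the last coordinate with the others fixed. The two partial means are again monotone in opposite directions, and induction concludes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}: the non-asymptotic inequality}\label{sec:thm}

Fix $n$ and put $\lambda_j:=2C_2\gamma_j$. In Steps 1--3 we suppose that $\lambda_j\le1$ for all $j>m$; Step~4 removes this restriction. Since $X$ has a density, spheres have probability zero and the $D_j$ are almost surely distinct. Note also that $1\le k_j<j$ for $j\ge2$.

\medskip\noindent
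\textbf{Step 1: iteration along a trajectory.}
Let $\xi_j:=F(\theta_{j-1})-\ind_{Y_j\le\theta_{j-1}}$. Subtracting $\theta^*$ in~\eqref{algo}, squaring and using~\eqref{drift}, we get
\[
\Delta_j^2\le(1-\lambda_jI_j)\Delta_{j-1}^2+I_j\big(\gamma_j^2+2\gamma_j\Delta_{j-1}\xi_j\big).
\]
The factors $1-\lambda_jI_j$ are nonnegative, so iteration gives
\begin{equation}\label{path}
\Delta_n^2\le C_1W_m+\sum_{j=m+1}^nW_jI_j\big(\gamma_j^2+2\gamma_j\Delta_{j-1}\xi_j\big),
\qquad W_j:=\prod_{i=j+1}^n(1-\lambda_iI_i).
\end{equation}
For $i>j$, the order statistic $R_i$ is symmetric and nondecreasing in $D_1,\dots,D_j$, and so is $I_i=\ind_{D_i\le R_i}$. Therefore \emph{$W_j$ is symmetric and nonincreasing in $D_1,\dots,D_j$.}

\medskip\noindent
\textbf{Step 2: symmetry.}
We have $I_j=1$ exactly when $D_j$ is among the $k_j$ smallest of $D_1,\dots,D_j$. Averaging over the permutations of these $j$ variables shows that
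\begin{equation}\label{sym}
\E[I_jV]=p_j\,\E V
\end{equation}
for every bounded function $V$ of $D_1,\dots,D_n$ that is symmetric in $D_1,\dots,D_j$. Taking $V=W_j$ gives $\E W_{j-1}=(1-\lambda_jp_j)\,\E W_j$. As $W_n=1$,
\begin{equation}\label{weight}
\E W_j=\prod_{i=j+1}^n(1-\lambda_ip_i)\le e^{-2C_2(\tau_n-\tau_j)}.
\end{equation}

Let $S_j$ be the $(k_j+1)$-th smallest of $D_1,\dots,D_j$. It is symmetric and nondecreasing in these variables, and it equals $R_j$ when $I_j=1$. Its mean is bounded in the standard way (see e.g.~\cite{BD}). By Jensen's inequality, \textbf{A2} and the uniformity of the rank of $D_{j+1}$,
\[
C_0(\E S_j)^d\le\E\mu(S_j)=\P(D_{j+1}\le S_j)=\frac{k_j+1}{j+1}\le2p_j .
\]
Thus $\E S_j\le C_3p_j^{1/d}$.

\medskip\noindent
\textbf{Step 3: monotonicity.}
Let $\E_j$ denote integration over $(X_j,Y_j)$ alone, all other pairs, past and future, being fixed. Then $\theta_{j-1}$ and $R_j$ are constants, and $W_jI_j$ is a nonincreasing function of $D_j$, with values in $[0,1]$, that vanishes beyond $R_j$. For $s>0$, the event $\{W_jI_j>s\}$ is thus, up to a null set, either empty or of the form $\{X_j\in B\}$, where $B$ is a ball with center $x$ and radius at most $R_j$. By \textbf{A1} with $t=\theta_{j-1}$,
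\[
\big|\E_j[\ind_{W_jI_j>s}\,\xi_j]\big|\le MR_j\,\E_j[\ind_{W_jI_j>s}].
\]
Integration over $s\in(0,1)$ gives $|\E_j[W_jI_j\xi_j]|\le MR_j\,\E_j[W_jI_j]$. Since $|\Delta_{j-1}|\le\sqrt{C_1}$ and $I_jR_j=I_jS_j$, it follows that
\begin{align*}
\E[W_jI_j\Delta_{j-1}\xi_j]
&\le\sqrt{C_1}\,M\,\E[I_jW_jS_j]\\
&=\sqrt{C_1}\,M\,p_j\,\E[W_jS_j]&&\text{by~\eqref{sym}}\\
&\le\sqrt{C_1}\,M\,p_j\,\E W_j\,\E S_j&&\text{by Lemma~\ref{lem:harris}.}
\end{align*}
Lemma~\ref{lem:harris} is applied to $(D_1,\dots,D_j)$ conditionally on the later distances, on which $S_j$ does not depend.

Now take expectations in~\eqref{path}. The last bound, together with $\E[W_jI_j]=p_j\E W_j$ and $\E S_j\le C_3p_j^{1/d}$, yields
\[
a_n\le C_1\,\E W_m+\sum_{j=m+1}^n\delta_j\,\E W_j .
\]
By~\eqref{weight}, this proves~\eqref{main}.

\medskip\noindent
\textbf{Step 4: large initial steps.}
We obtain~\eqref{main} for every $m$ by downward induction. For $m=n$ it follows from Lemma~\ref{lem:drift}. Let $m<n$ and $j=m+1$. If $\lambda_j\le1$, Steps 1--3 apply, because $(\lambda_i)$ decreases. If $\lambda_j>1$, then $4C_1C_2^2\le4(1-\alpha)^2\le1$ gives
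\[
C_1\big(1-e^{-\lambda_jp_j}\big)\le C_1\lambda_j^2p_j\le\gamma_j^2p_j\le\delta_j .
\]
So the right side of~\eqref{main} at $m$ is at least its value at $m+1$, and the induction hypothesis applies.\qed

\subsection{Proof of Corollary~\ref{cor:rate}: the rate of convergence}

For $n\ge2$, take $m=\lfloor n/2\rfloor$ and put $u=n^{\beta-\gamma-1}$. Uniformly over $m<j\le n$,
\[
\gamma_jp_j\ge u/2\qquad\text{and}\qquad
\delta_j=O\big(u\,(n^{-\gamma}+n^{-(1-\beta)/d})\big).
\]
The exponential factors in the sum in~\eqref{main} add up to at most $\sum_{l\ge0}e^{-C_2ul}=O(1/u)$. The first term of~\eqref{main} is at most $C_1\exp(-C_2n^{\beta-\gamma}/2)$, which is negligible since $\beta>\gamma$.\qed

\section{Summary of the constants}\label{sec:const}

\begin{itemize}
\item $M$, $C_0$, $[L_Y,U_Y]$ and $C_g$ are the constants of \textbf{A1}, \textbf{A2}, \textbf{A3} and \textbf{A4}. In~\cite{LGGS}, the role of $C_0$ is played by $C_{input}C_4(d)$.
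\item $C_1=(U_Y-L_Y+\alpha)^2$ bounds the squared error along every trajectory.
\item $C_2=\min\big(C_g,(1-\alpha)/\sqrt{C_1}\big)$ is the drift constant.
\item $C_3=(2/C_0)^{1/d}$ controls the mean neighbor radius.
\item $N_0=2^{1/(\zeta-(1-\beta))}$ is needed only to state Corollary~\ref{cor:orig}.
\end{itemize}

\end{document}
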